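# Barriers that force strong convergence of penalized proximal methods in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider solvable variational inequalities in a reflexive Banach space, with a maximal monotone operator whose domain meets the interior of the feasible set. We construct an explicit regularizing function, finite only on that interior, for the inexact hybrid proximal-extragradient method. The iterates converge strongly to the least-norm solution (for a suitable equivalent norm), provided that this solution is not a zero of the operator and that the regularization parameters satisfy $\sum 1/\lambda_k=\infty$. Adding one real variable to the problem removes the condition on zeroes. Neither pseudomonotonicity nor paramonotonicity is assumed, and constant parameters are allowed. Without the additional variable, a computable subsequence converges strongly whenever all solutions lie on the boundary, although the whole sequence may then diverge.

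## 1 Introduction

Let $B$ be a reflexive real Banach space, $C\subset B$ a closed convex set, and $T:B\to\mathcal P(B^*)$ a maximal monotone operator with $\operatorname{dom}T\cap\operatorname{int}(C)\ne\emptyset$. The problem VIP($T,C$) asks for $x\in C$ and $v\in T(x)$ with $\langle v,y-x\rangle\ge0$ for all $y\in C$. The proximal point method with regularizing function $f$ computes $x^{k+1}$ from
$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}).\tag{1}$$
When $f'$ blows up at $\partial C$, the constraint disappears from the subproblems. This penalization effect was studied in Hilbert spaces in [5], and in $\mathbb R^n$, with relative errors, in [20].

Gárciga Otero and Iusem [8] extended the method of [20] to Banach spaces. Their main result [8, Theorem 3.5] concerns bounded $\{\lambda_k\}$ and suitable functions with $\operatorname{dom}f=C$. It states that weak cluster points are solutions if $T$ is a subdifferential, or if $T$ is pseudo- and paramonotone and $f$ satisfies a boundary condition called H3(a). The whole sequence converges weakly if $f'$ is also weakly continuous. They verify H3(a) for polyhedra, while for balls they let $\lambda_k\to0$. They leave two questions open: how to treat other feasible sets, and whether $\lambda_k$ can stay away from zero when H3(a) is unavailable.

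Paramonotonicity has been avoided in several finite dimensional settings: on polyhedra, with regularizations of logarithmic-quadratic type [1, 4]; on sets with a special curved structure [13]; and, for an explicit entropic method, in smooth saddle problems [15]. Pauwels [17] showed that a compact convex body carries a continuous Legendre function with the classical Bregman boundary property only if it is a polytope. For functions that are infinite on the boundary, recent results on boundary solutions concern function values [6] or averages [14]. Strong convergence fails for the classical proximal method [10]. It is usually restored by changing the iteration, through vanishing Tikhonov terms [3] or additional projections [19, 9].

Here we keep the iteration of [8] and obtain strong convergence from the choice of $f$. We take
$$f(x)=\exp\exp\big(\tfrac12\|x\|^2+b(x)\big),\tag{2}$$
where $b$ is an explicit, slowly growing barrier for $C$, and the norm is chosen as in Section 2. Suppose that VIP($T,C$) has solutions, let $x^*$ be the one of least norm, and let $\sum1/\lambda_k=\infty$. We prove the following.

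- If $0\notin T(x^*)$, the iterates converge strongly to $x^*$ (Theorem 4.2).
- With no further assumption, the same method applied to an equivalent problem in $B\times\mathbb R$ gives strong convergence to $x^*$ (Theorem 4.4).
- If all solutions lie on $\partial C$, the iterates at which $f$ reaches a new maximum converge strongly to $x^*$ (Theorem 3.6). The whole sequence converges for a steeper $f$, chosen according to how fast $T$ can vanish near $\partial C$ (Proposition 4.5). Some restriction of this kind is necessary (Example 4.6).

This answers both questions of [8], at the price of allowing $f=+\infty$ on $\partial C$. We do not claim these conclusions for every function admitted in [8], and strong convergence is false for some of them (Remark 4.3). For the ball, however, we also answer the second question with the function proposed in [8] (Corollary 4.8).

The proof compares the iterates with solutions of the problem restricted to level sets of $f$. These solutions behave like Browder's regularization path [2]. Comparison with such a path is an established idea: see [3], see [11] for proximal methods and central paths, and see [12] for gradient iterates and minimizers on growing balls. The new ingredient is inequality (9), which makes the comparison work for arbitrary monotone operators and in the presence of errors.

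Section 2 collects background material. Section 3 gives conditions on $f$ and the convergence analysis. Section 4 constructs the functions and treats the particular cases, and Section 5 lists what remains open.

## 2 Preliminaries

Put $q(x)=\frac12\|x\|^2$, and let $B[x,\rho]$ denote a closed ball. Every reflexive space has an equivalent locally uniformly convex norm whose dual norm is strictly convex [7, Chapter VII]. We fix such a norm. Then $q$ is strictly convex and Gâteaux differentiable, and
$$q(x)+q(y^k)-2q\big(\tfrac12(x+y^k)\big)\to0\quad\text{implies}\quad y^k\to x .$$
Moreover, weak convergence together with convergence of the norms implies strong convergence. After translating the origin and rescaling the norm, we assume that $B[0,2]\subset C$.

We use three standard facts, valid in reflexive spaces [16, 18].

**M1:** Subdifferentials of proper lower semicontinuous convex functions, in particular normal cone operators $N_C$, are maximal monotone. If $T_1,T_2$ are maximal monotone and $\operatorname{dom}T_1\cap\operatorname{int}(\operatorname{dom}T_2)\neq\emptyset$, then $T_1+T_2$ is maximal monotone.

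**M2:** A maximal monotone operator is onto if its domain is bounded, or if it is coercive, meaning that for some $y$ one has $\langle w,x-y\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ along its graph.

**M3:** If $T$ is maximal monotone, $w^k\in T(y^k)$, $y^k\to y$ weakly and $w^k\to w$ strongly, then $w\in T(y)$.

The solution set $S=(T+N_C)^{-1}(0)$ is closed and convex. When it is nonempty, $x^*$ denotes its unique point of least norm.

Let $\mathcal F$ be the class of lower semicontinuous, strictly convex functions $f:B\to\mathbb R\cup\{+\infty\}$ which are Gâteaux differentiable on $\operatorname{int}(\operatorname{dom}f)=\operatorname{int}(C)$. The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$. Direct expansion gives the four-point equality of [20]:
$$D_f(z,u)=D_f(z,x)+\langle f'(x)-f'(u),z-y\rangle+D_f(y,u)-D_f(y,x).\tag{3}$$

**Lemma 2.1.** *If $D_q(y^k,x^k)\to0$ and one of the sequences $\{x^k\}$, $\{y^k\}$ converges strongly, then the other converges strongly to the same limit.*

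*Proof.* The gradient inequality for $q$ at $x^k$, evaluated at the midpoint, gives
$$D_q(y^k,x^k)\ge q(x^k)+q(y^k)-2q\big(\tfrac12(x^k+y^k)\big)\ge\tfrac14(\|x^k\|-\|y^k\|)^2 .$$
Hence both sequences are bounded. The middle expression therefore still tends to zero when the convergent sequence is replaced by its limit, and local uniform convexity applies. ∎

We shall refer to the following hypotheses of [8].

**H1:** $D_f(y,\cdot)$ has bounded level sets for each $y\in\operatorname{dom}f$.

**H2:** If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $x^k-y^k\to0$.

**H3(c):** $f'$ is uniformly continuous on bounded subsets of $\operatorname{int}(C)$ at positive distance from $\partial C$.

**H4:** $f'$ maps $\operatorname{int}(C)$ onto $B^*$.

**H6:** If $y\in\operatorname{int}(C)$, $\{z^k\}\subset\operatorname{int}(C)$ is bounded and $d(z^k,\partial C)\to0$, then $D_f(y,z^k)\to\infty$.

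Our functions satisfy H1, H4 and H6. The uniformity assumptions H2 and H3(c) are used only in Section 4.4.

## 3 Proximal point methods with steep penalization

Throughout this section $C\ne B$.

### 3.1 The conditions on the regularizing function

We consider functions of the form
$$f=\varphi\circ\gamma\ \text{ on }\operatorname{int}(C),\qquad f=+\infty\ \text{ elsewhere},\qquad\gamma=q+b,\tag{4}$$
under the following assumptions, which remain in force for the whole section.

**B1:** $b:\operatorname{int}(C)\to[0,\infty)$ is convex, continuous and Gâteaux differentiable, and each set $\{b\le r\}$ is at positive distance from $\partial C$.

**B2:** The function $\chi(x)=\sup_{y\in C}\langle b'(x),y-x\rangle$ is bounded, and $\chi(x)\to0$ as $b(x)\to\infty$.

**B3:** $\varphi:[0,\infty)\to[0,\infty)$ is convex and continuously differentiable, $\varphi'\ge1$, and for every $\delta>0$,
$$\lim_{r\to\infty}\frac{r\,\varphi'(r-\delta)}{\varphi(r)}=0 .$$

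Condition B2 asks $b$ to grow slowly, and it excludes the logarithmic barrier. Condition B3 asks $\varphi$ to grow fast. By B1, the level sets $L_r=\{\gamma\le r\}$ are closed, convex, bounded subsets of $\operatorname{int}(C)$.

**Lemma 3.1.**

*i) $\varphi(r)/\varphi'(r)\to0$ and $\varphi'(r)\to\infty$ as $r\to\infty$.*

*ii) For $x,y\in\operatorname{int}(C)$ and $a=\gamma(x)$,*
$$D_f(y,x)=\varphi(\gamma(y))-\varphi(a)-\varphi'(a)[\gamma(y)-a]+\varphi'(a)D_\gamma(y,x)\ \ge\ \varphi'(a)D_q(y,x).\tag{5}$$

*iii) $f$ belongs to $\mathcal F$ and satisfies H1, H4 and H6, and $T+\lambda f'$ is onto for all $\lambda>0$.*

*iv) Any set on which $f'$ is bounded is contained in some $L_r$.*

*Proof.* Note that $\varphi(r)\ge r$. By convexity and B3,
$$\varphi(r)\le\varphi(0)+r\varphi'(r-\delta)+\delta\varphi'(r)=o(\varphi(r))+\delta\varphi'(r).$$
Since $\delta$ is arbitrary, (i) follows. The equality in (5) is the chain rule. The inequality holds because $\varphi$ and $b$ are convex.

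The function $f$ is strictly convex and has closed level sets, so $f\in\mathcal F$. By (5),
$$D_f(y,x)\ge\varphi'(a)\,[a-\gamma(y)-\varphi(a)/\varphi'(a)],$$
which tends to infinity with $a$. This gives H1 and H6. Next, for $y\in\operatorname{int}(C)$,
$$\langle f'(x),x-y\rangle\ge\gamma(x)-f(y),\qquad\|x\|^2\le2\gamma(x).$$
These two inequalities give (iv). Taking $y\in\operatorname{dom}T$, they also show that $f'=\partial f$ and $T+\lambda f'$ are coercive. Both operators are onto by M1 and M2. ∎

### 3.2 The inexact proximal point-extragradient method

The following is the algorithm of [8, 20], written in terms of $v^k$ instead of the error vector $e^k=v^k-\lambda_k[f'(x^k)-f'(\tilde x^k)]$. Fix $\sigma\in[0,1)$ and positive numbers $\lambda_k$.

**Algorithm.** Choose $x^0\in\operatorname{int}(C)$. Given $x^k$, find $\tilde x^k,x^{k+1}\in\operatorname{int}(C)$ and $v^k\in T(\tilde x^k)$ such that
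$$f'(x^{k+1})=f'(x^k)-\lambda_k^{-1}v^k,\qquad D_f(\tilde x^k,x^{k+1})\le\sigma D_f(\tilde x^k,x^k).\tag{6}$$
Stop if $\tilde x^k=x^k$.

**Proposition 3.2.** *Each step can be performed, and the algorithm can stop only at a zero of $T$ in $\operatorname{int}(C)$. For all $z\in\operatorname{int}(C)$,*
$$D_f(z,x^{k+1})+(1-\sigma)D_f(\tilde x^k,x^k)+\lambda_k^{-1}\langle v^k,\tilde x^k-z\rangle\le D_f(z,x^k).\tag{7}$$

*Proof.* By Lemma 3.1(iii), inclusion (1) has a solution, and it satisfies (6) with $\tilde x^k=x^{k+1}$. If $\tilde x^k=x^k$, then (6) forces $x^{k+1}=x^k$ and $v^k=0$. Inequality (7) follows from (3) and (6). ∎

### 3.3 Convergence analysis

In this subsection we assume that
$$\emptyset\ne S\subset\partial C,\qquad\sum_k\lambda_k^{-1}=\infty .\tag{8}$$
Fix $\bar y\in\operatorname{dom}T\cap\operatorname{int}(C)$, $\bar w\in T(\bar y)$ and $r_0>\gamma(\bar y)$. We first study the problems VIP($T,L_r$).

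**Lemma 3.3.** *For each $r\ge r_0$ there exist $z_r$ with $\gamma(z_r)=r$ and $\mu_r>0$ such that*
$$w_r:=-\mu_r\gamma'(z_r)\in T(z_r).$$
*The families $\{z_r\}$ and $\{w_r\}$ are bounded. As $r\to\infty$, $\mu_r\to0$ and $z_r\to x^*$ strongly.*

*Proof.* There is a ball $B[\bar y,\rho]\subset L_{r_0}$. By M1 and M2, there exist $z_r\in L_r$ and $w_r\in T(z_r)$ with $\langle w_r,y-z_r\rangle\ge0$ for all $y\in L_r$. By (8), $w_r\neq0$. The Lagrange multiplier rule, with Slater point $\bar y$, now gives $\gamma(z_r)=r$ and $w_r=-\mu_r\gamma'(z_r)$ with $\mu_r>0$.

Since $x^*\in S$, monotonicity gives $\langle w_r,z_r-x^*\rangle\ge0$, that is, $\langle\gamma'(z_r),x^*-z_r\rangle\ge0$. Hence
$$q(x^*)-q(z_r)\ge\langle q'(z_r),x^*-z_r\rangle\ge-\langle b'(z_r),x^*-z_r\rangle\ge-\chi(z_r).$$
By B2, $\{z_r\}$ is bounded. Then $b(z_r)=r-q(z_r)\to\infty$, and B2 yields $\limsup_{r\to\infty}\|z_r\|\le\|x^*\|$.

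Next, $\langle w_r,\bar y-z_r\rangle\le\langle\bar w,\bar y-z_r\rangle$, and the right side is bounded. The left side is at least $\rho\|w_r\|_*$, because $B[\bar y,\rho]\subset L_r$. It is also at least $\mu_r[r-\gamma(\bar y)]$, by convexity of $\gamma$. Thus $\{w_r\}$ is bounded and $\mu_r\to0$.

Finally, if $w\in(T+N_C)(y)$, then
$$\langle w,y-z_r\rangle\ge\langle w_r,y-z_r\rangle\ge-\mu_r[q(y)+\chi(z_r)]\to0 .$$
By maximality of $T+N_C$, every weak cluster point of $z_r$ as $r\to\infty$ lies in $S$. Its norm is at most $\|x^*\|$, so it equals $x^*$. Thus $z_r\to x^*$ weakly and $\|z_r\|\to\|x^*\|$, and the convergence is strong. ∎

Fix a choice of $z_r$ and $\mu_r$, and write
$$a_n=\gamma(x^n),\qquad A_n=\max_{k\le n}a_k,\qquad R_n=\max\{r_0,\gamma(\tilde x^0),\dots,\gamma(\tilde x^{n-1})\},$$
$$\tau_n=\sum_{k<n}\lambda_k^{-1},\qquad\Delta_n=(1-\sigma)\sum_{k<n}D_f(\tilde x^k,x^k).$$
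Let $M=\|f'(x^0)\|_*\sup_r\|z_r-x^0\|$ and $\eta(a)=[M+\varphi(a)]/\varphi'(a)$. By Lemma 3.1(i), $\eta(a)\to0$ as $a\to\infty$, and $\bar\eta=\sup_{a\ge0}\eta(a)$ is finite.

**Proposition 3.4.** *For all $n$ and all $r\ge r_0$,*
$$D_q(z_r,x^n)+\frac1{\varphi'(a_n)}\Big[\Delta_n+\mu_r\sum_{k<n}\frac{r-\gamma(\tilde x^k)}{\lambda_k}\Big]\le r-a_n+\eta(a_n).\tag{9}$$

*Proof.* By monotonicity of $T$ and convexity of $\gamma$,
$$\langle v^k,\tilde x^k-z_r\rangle\ge\mu_r\langle\gamma'(z_r),z_r-\tilde x^k\rangle\ge\mu_r[r-\gamma(\tilde x^k)].$$
Sum (7) with $z=z_r$ over $k<n$. The bracket in (9) is then seen to be at most $D_f(z_r,x^0)-D_f(z_r,x^n)$. We have $D_f(z_r,x^0)\le\varphi(r)+M$, while (5) gives
$$D_f(z_r,x^n)\ge\varphi(r)-\varphi(a_n)-\varphi'(a_n)(r-a_n)+\varphi'(a_n)D_q(z_r,x^n).$$
The terms $\varphi(r)$ cancel, and division by $\varphi'(a_n)$ gives (9). ∎

The level $r$ in (9) may be chosen after $n$. When $r\ge R_n$, every term on the left is nonnegative.

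**Proposition 3.5.**

*i) $R_n\to\infty$, $A_n\to\infty$ and $\limsup_n(R_n-A_n)\le0$.*

*ii) If $A_n-a_n\to0$ along an infinite set of indices, then $x^n$ and $\tilde x^{n-1}$ converge strongly to $x^*$ along that set.*

*Proof.* i) Suppose that $R_n\le r-1$ for some $r$ and all $n$. Then (9) gives first $a_n\le r+\bar\eta$, and then $\mu_r\tau_n\le(r+\bar\eta)\varphi'(r+\bar\eta)$. This contradicts $\tau_n\to\infty$. Hence the nondecreasing sequence $\{R_n\}$ tends to infinity.

For large $n$ there is therefore $k<n$ with $\gamma(\tilde x^k)=R_n$. From (5) and $\varphi\le\bar\eta\varphi'$,
$$D_f(\tilde x^k,x^k)\ge\varphi(R_n)-\varphi(a_k)-\varphi'(a_k)R_n\ge\varphi(R_n)-(R_n+\bar\eta)\varphi'(A_n).$$
On the other hand, (9) with $r=R_n$ gives $\Delta_n\le(R_n+\bar\eta)\varphi'(A_n)$. Consequently
$$\varphi(R_n)\le\frac{2-\sigma}{1-\sigma}\,(R_n+\bar\eta)\,\varphi'(A_n).$$
By B3, for each $\delta>0$ the inequality $A_n\le R_n-\delta$ holds for only finitely many $n$. This proves (i).

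ii) Along the given indices, $a_n\to\infty$ and $\limsup\,[R_n-a_n+\eta(a_n)]\le0$. Thus (9) with $r=R_n$ yields
$$D_q(z_{R_n},x^n)\to0,\qquad\Delta_n/\varphi'(a_n)\to0 .$$
Lemmas 3.3 and 2.1 give $x^n\to x^*$. By (5) and (6),
$$\varphi'(a_n)D_q(\tilde x^{n-1},x^n)\le D_f(\tilde x^{n-1},x^n)\le\Delta_n/(1-\sigma).$$
Another application of Lemma 2.1 gives $\tilde x^{n-1}\to x^*$. ∎

It remains to prevent $a_n$ from falling well below its previous maximum. We do this by bounding $\tau_n$ from both sides.

**Theorem 3.6.** *Let $f$ be given by (4) with B1–B3, assume (8), and let $\{x^k\}$, $\{\tilde x^k\}$ be generated by (6).*

*i) Let $j(n)\le n$ be an index at which $f(x^0),\dots,f(x^n)$ is largest. Then $j(n)\to\infty$ and $x^{j(n)}\to x^*$ strongly.*

*ii) Suppose also that for each $\delta>0$ there is $\varepsilon>0$ such that*
$$\lim_{r\to\infty}\ \frac{r\,\varphi'(r-\delta)}{\varphi'(r)}\cdot\frac{\mu_{r-\varepsilon}}{\mu_{r+\varepsilon}}=0.\tag{10}$$
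*Then $\{x^k\}$ and $\{\tilde x^k\}$ converge strongly to $x^*$.*

*Proof.* We have $a_{j(n)}=A_{j(n)}=A_n\to\infty$, so (i) follows from Proposition 3.5.

For (ii), fix $\delta>0$ and take $\varepsilon$ as in (10). Write $A=A_n$. For all large $n$, Proposition 3.5(i) gives
$$R_n\le A+\varepsilon/2,\qquad\eta(A)\le\varepsilon/2,\qquad A\ge r_0+\varepsilon+\bar\eta .$$
Apply (9) at the index $j(n)$ with $r=A-\varepsilon$. The right side is at most $-\varepsilon/2$, and $r-\gamma(\tilde x^k)\ge-3\varepsilon/2$ for all $k<n$. Hence
$$\varphi'(A)\le3\mu_{A-\varepsilon}\,\tau_{j(n)}\le3\mu_{A-\varepsilon}\,\tau_n .$$
Now apply (9) at the index $n$ with $r=A+\varepsilon$. The right side is at most $2A$, and $r-\gamma(\tilde x^k)\ge\varepsilon/2$ for all $k<n$. Hence
$$\varepsilon\,\mu_{A+\varepsilon}\,\tau_n\le4A\,\varphi'(a_n).$$
Eliminating $\tau_n$, we obtain
$$\frac{A\,\varphi'(a_n)}{\varphi'(A)}\cdot\frac{\mu_{A-\varepsilon}}{\mu_{A+\varepsilon}}\ge\frac{\varepsilon}{12}.$$
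By (10), $a_n>A_n-\delta$ for all large $n$. Thus $A_n-a_n\to0$, and Proposition 3.5(ii) completes the proof. ∎

## 4 Particular examples

### 4.1 Penalization in arbitrary convex sets

Let $C\ne B$, and let $h(m)=\sup_{y\in C}\langle m,y\rangle$ be its support function. Our normalization gives $h(m)\ge2\|m\|_*$. Define
$$\zeta(x)=\inf\Big\{\frac{h(m)-\langle m,x\rangle}{h(m)-1}\ :\ \|m\|_*=1,\ h(m)<\infty\Big\}.$$
This function is a smooth substitute for the distance to $\partial C$. Put
$$b=\beta\circ\zeta,\qquad\beta(s)=\begin{cases}\log\log(1/s)+es-1&\text{if }0<s\le1/e,\\0&\text{if }s\ge1/e.\end{cases}\tag{11}$$

**Proposition 4.1.** *The function $\zeta$ is concave and 1-Lipschitz, and $0<\zeta(x)\le d(x,\partial C)$ on $\operatorname{int}(C)$. Wherever $0<\zeta(x)<1$, it is Gâteaux differentiable and*
$$[1-\zeta(x)]/\|x\|\le\|\zeta'(x)\|_*\le1.\tag{12}$$
*The function $b$ satisfies B1 and B2.*

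*Proof.* The function $\zeta$ is an infimum of 1-Lipschitz affine functions, all of which are nonnegative on $C$ and at least $1$ on $B[0,1]$. For $x\in\operatorname{int}(C)$, the number $d=d(x,\partial C)$ is the infimum of $h(m)-\langle m,x\rangle$ over unit functionals $m$. Since $1\le h(m)-1\le h(m)-\langle m,x\rangle+\|x\|$, we get
$$d/(d+\|x\|)\le\zeta(x)\le d .$$

Let $s=\zeta(x)\in(0,1)$ and $m\in\partial(-\zeta)(x)$. Then $\langle m,y\rangle\le\langle m,x\rangle+s-\zeta(y)$ for all $y$. Taking suprema over $C$ and over $B[0,1]$ gives
$$h(m)\le\langle m,x\rangle+s,\qquad\|m\|_*\le\langle m,x\rangle+s-1.\tag{13}$$
In particular $m\neq0$. The definition of $\zeta$, applied to $m/\|m\|_*$, gives $\langle m,x\rangle\le(1-s)h(m)+s\|m\|_*$. Hence both relations in (13) are equalities.

The dual norm is therefore affine on the convex set $\partial(-\zeta)(x)$. By strict convexity, any two elements of this set are positive multiples of each other. They coincide, because $\langle m,x\rangle-\|m\|_*=1-s\ne0$ for both. A continuous convex function with a single subgradient at a point is Gâteaux differentiable there. The bounds (12) follow from $\langle m,x\rangle\ge1-s$ and the Lipschitz property.

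On $(0,1/e]$ we have $\beta'(s)=e-1/(s\log(1/s))$, which increases to $0$. So $\beta$ is nonnegative, convex, nonincreasing and continuously differentiable, with $\beta(0+)=\infty$. This gives B1. If $\zeta(x)\ge1/e$, then $b'(x)=0$. If $s=\zeta(x)<1/e$ and $y\in C$, then $\langle\zeta'(x),y-x\rangle\ge\zeta(y)-s\ge-s$, whence
$$0\le\chi(x)\le-s\beta'(s)\le1/\log(1/s).$$
This gives B2. ∎

With this $b$, the function (2) corresponds to $\varphi(r)=\exp(e^r)$, which satisfies B3. Near $\partial C$ it equals $\zeta^{-\exp(q-1+e\zeta)}$, so it is a power barrier with a variable exponent.

To check (10) we need the size of $\mu_r$. Assume (8), and put $\xi_r=\zeta(z_r)$ and $\kappa=e^{1-q(x^*)}$. Since $\beta(\xi_r)=r-q(z_r)$ and $z_r\to x^*$, we have $\log(1/\xi_r)=(\kappa+o(1))e^r$. In the formula
$$\gamma'(z_r)=q'(z_r)+\beta'(\xi_r)\zeta'(z_r),$$
the first term is bounded. By (12), $\|\zeta'(z_r)\|_*$ stays between two positive constants for large $r$. Thus $\log\|\gamma'(z_r)\|_*=(\kappa+o(1))e^r$, and
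$$\log(1/\mu_r)=(\kappa+o(1))e^r+\log(1/\|w_r\|_*).\tag{14}$$

**Theorem 4.2.** *Let $f$ be given by (2) and (11). Assume that $S\neq\emptyset$, $0\notin T(x^*)$ and $\sum1/\lambda_k=\infty$. Then, for every $x^0\in\operatorname{int}(C)$ and every $\sigma\in[0,1)$, the sequences $\{x^k\}$ and $\{\tilde x^k\}$ generated by (6) converge strongly to $x^*$.*

*Proof.* Take $v\in T(x^*)$ with $-v\in N_C(x^*)$. Since $v\ne0$, we have $\langle v,y-x^*\rangle>0$ for every $y\in\operatorname{int}(C)$. By monotonicity, no such $y$ is a zero of $T$. Hence (8) holds.

By Lemma 3.3 and M3, $\|w_r\|_*$ is bounded, and it is bounded away from zero for large $r$. In view of (14), the logarithm of the expression in (10) equals
$$\big[\kappa(e^{\varepsilon}-e^{-\varepsilon})-(1-e^{-\delta})+o(1)\big]e^r .$$
For small $\varepsilon$ this tends to $-\infty$, and Theorem 3.6(ii) applies. ∎

**Remark 4.3.** The condition on $\{\lambda_k\}$ cannot be weakened. Let $T\equiv v$, where $-v$ is a nonzero normal to $C$ at some point. If $\sum1/\lambda_k<\infty$, then $\{f'(x^k)\}$ is bounded. By Lemma 3.1(iv), no weak cluster point is a solution.

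The choice of $f$ also matters. Let $C=\ell_2\times[0,\infty)$ and $T(x,s)=\partial g(x)\times\{1\}$, with $g$ proper, lower semicontinuous and convex. With the function proposed for polyhedra in [8, Section 4.1], the first component of (1) is the classical proximal iteration for $g$. For Güler's function [10] it need not converge strongly, although $T$ has no zeroes.

### 4.2 An approach with one additional variable

The hypothesis $0\notin T(x^*)$ can always be arranged. We now allow $C=B$. Give $B\times\mathbb R$ the norm $(\|x\|^2+s^2)^{1/2}$, and set
$$\hat C=C\times[-2,\infty),\qquad\hat T(x,s)=T(x)\times\{1\}.$$
Let $\hat f$ be the function defined by (2) and (11) for $\hat C$. It does not depend on $T$.

**Theorem 4.4.** *Let $T$ be any maximal monotone operator with $\operatorname{dom}T\cap\operatorname{int}(C)\ne\emptyset$ and $S\ne\emptyset$, and let $\sum1/\lambda_k=\infty$. Let $\{(x^k,s^k)\}$ be generated by (6) for $\hat T$ and $\hat f$. Then $\{x^k\}\subset\operatorname{int}(C)$, and $x^k\to x^*$ strongly.*

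*Proof.* The product norm is locally uniformly convex and has a strictly convex dual norm. The set $\hat C$ is a proper subset containing the ball of radius $2$ about the origin. The operator $\hat T$ is maximal monotone, has no zeroes, and its domain meets $\operatorname{int}(\hat C)$. The solution set of VIP($\hat T,\hat C$) is $S\times\{-2\}$, whose point of least norm is $(x^*,-2)$. Apply Theorem 4.2. ∎

### 4.3 Operators with zeroes on the boundary

We return to $B$, assume (8), and allow $0\in T(x^*)$. Call a nondecreasing function $\omega:(0,\infty)\to(0,1]$ a *modulus* for $T$ if
$$\|v\|_*\ge\omega\big(d(x,\partial C)\big)\quad\text{for all }v\in T(x)\text{ and all }x\in\operatorname{int}(C)\text{ near }x^*.$$

A modulus always exists. Indeed, for $s>0$ the set $\{x\in C\cap B[x^*,1]:d(x,\partial C)\ge s\}$ is weakly compact and contains no zero of $T$. By M3, the values of $T$ on it are bounded away from zero.

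A modulus of the form $\min\{1,cs^N\}$, with $c,N>0$, exists if $T$ is strongly monotone. It also exists if $\|v\|_*\ge c\,d(x,T^{-1}(0))^N$ for all $v\in T(x)$ and $x$ near $x^*$.

**Proposition 4.5.** *Let $b$ be given by (11). For each $\omega$ as above there is a function $\varphi$ satisfying B3 with the following property: whenever (8) holds and $T$ has modulus $\omega$, the sequences generated by (6) converge strongly to $x^*$. The single function $\varphi(r)=\exp(e^{2r})$ serves for all moduli $\min\{1,cs^N\}$.*

*Proof.* From $\beta(\xi_r)\le r$ we get $d(z_r,\partial C)\ge\xi_r\ge\exp(-e^{r+1})$. Since $\kappa<3$, (14) shows that for large $r$,
$$1/\mu_r\le\Lambda(r):=\exp(3e^r)\big/\omega\big(\exp(-e^{r+1})\big).$$
Because $\mu_r\to0$, condition (10) holds with $\varepsilon=1$ as soon as
$$r\Lambda(r+1)\,\varphi'(r-\delta)/\varphi'(r)\to0\quad\text{for all }\delta\in(0,1].\tag{15}$$
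For a power modulus, $\log\Lambda(r+1)=O(e^r)$, so $\exp(e^{2r})$ satisfies both (15) and B3.

In general, choose a continuous increasing $\psi$ with $\psi(u)\ge(u+1)\log\Lambda(u+2)$ for $u\ge0$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(r)=\exp\int_0^r\psi$. For $r\ge1$ and $\delta\in(0,1]$,
$$\min\{\varphi'(r),\,2\varphi(r)/\delta\}\ge\varphi'(r-\delta/2)\ge\Lambda(r+1)^{\delta r/2}\,\varphi'(r-\delta).$$
Since $\Lambda(r+1)\ge r$, both B3 and (15) follow. ∎

The next example shows that (10) cannot be deleted from Theorem 3.6(ii), for any choice of $b$ and $\varphi$.

**Example 4.6.** Let $B$ be complex $\ell_2$, regarded as a real Hilbert space. Let $C=B[0,2]$, and let $f$ be given by (4) with B1–B3. Fix $\bar x$ of norm $2$ with no zero coordinate. For $\alpha\in[0,1]^{\mathbb N}$ put
$$T_\alpha(x)=\big(i\alpha_j(x_j-\bar x_j)\big)_{j\ge1}.$$
This operator is maximal monotone. If all $\alpha_j>0$, then $S=\{\bar x\}$. Indeed, another solution $x$ would satisfy $\|x\|=2$ and $T_\alpha(x)=-\nu x$ with $\nu>0$, contradicting $\langle T_\alpha(x),x-\bar x\rangle=0$.

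By (5), the map $\Gamma=(f')^{-1}$ is 1-Lipschitz. It is the gradient of the convex conjugate $f^*$. In the variables $\theta_k=f'(x^k)$ and $t_k=1/\lambda_k$, iteration (1) is the implicit Euler scheme for
$$\dot\theta=-T_\alpha(\Gamma(\theta)).$$
We use only steps $t_k\le1/2$. Each step is then a homeomorphism of $B$, and it is jointly continuous in $\theta$ and $\alpha$, with the supremum norm on $\alpha$.

Suppose that $\alpha_j=0$ for $j>n$, and let $E_n$ be the span of the first $n$ coordinates. The flow preserves each slice $\theta+E_n$ and the function $f^*(\theta)-\langle\theta,\bar x\rangle$. This function is coercive on each slice, because the projection of $\bar x$ onto $E_n$ lies in $\operatorname{int}(C)$. On a slice, the vector field is a skew-symmetric matrix times a Lipschitz gradient, so the flow also preserves Lebesgue measure. By Poincaré's recurrence theorem, every nonempty open set $W\subset B$ contains a point whose trajectory lies in $W$ at some time $t\ge1$.

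We construct inductively positive numbers $\alpha_1,\dots,\alpha_n$ and $\varepsilon_n$, steps $t_0,\dots,t_{k_n-1}$ with sum at least $n$, and a closed ball $O_n$ of positive radius at most $1/(n+1)$, such that
$$\|\theta_{k_n}\|<1\quad\text{whenever }\theta_0\in O_n\text{ and }0\le\alpha_j\le\varepsilon_n\text{ for all }j>n .$$
Start with $k_0=0$, $\varepsilon_0=1$ and $O_0=B[0,1/2]$. Given stage $n$, set $\alpha_{n+1}=\varepsilon_n$, and provisionally set all later $\alpha_j$ equal to zero. The image $W$ of $\operatorname{int}(O_n)$ after $k_n$ steps is an open subset of the open unit ball. Choose a point of $W$ that returns to $W$ at a time $t\ge1$. Append steps with sum $t$, so small that the Euler trajectory from this point also ends in $W$. Continuity now provides $O_{n+1}\subset O_n$ and $\varepsilon_{n+1}\le\varepsilon_n$.

Take $\theta_0\in\bigcap_nO_n$. Then (8) holds, but $\|f'(x^{k_n})\|<1$ for all $n$. By Lemma 3.1(iv), $\{x^k\}$ has a weak cluster point in $\operatorname{int}(C)$, and this point is not a solution.

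### 4.4 Penalization in balls

On sufficiently round sets, the functions admitted in [8] already suffice. For a related finite dimensional result, see [13]. The normalization $B[0,2]\subset C$ is not needed here.

**Proposition 4.7.** *Let $f\in\mathcal F$, with $\operatorname{dom}f=C$, satisfy H1, H2, H3(c), H4 and H6. Let $\{\lambda_k\}$ be bounded and $S\subset\partial C$. Suppose that some $\bar x\in S$ has the following property: every bounded sequence $\{y^k\}\subset C$ with $d(\frac12(\bar x+y^k),\partial C)\to0$ converges strongly to $\bar x$. Then the sequence $\{x^k\}$ generated by (6) converges strongly to $\bar x$.*

*Proof.* Under these assumptions, [8, Proposition 3.3] states that $\{x^k\}$ and $\{D_f(\bar x,x^k)\}$ are bounded, and that $x^{k+1}-x^k\to0$ and $\tilde x^k-x^k\to0$ strongly.

Suppose the conclusion fails. Along a subsequence, the midpoints $u^k=\frac12(\bar x+x^k)$ satisfy $d(u^k,\partial C)\ge2\delta>0$. We restrict attention to this subsequence. By convexity, $D_f(u^k,x^k)\le\frac12D_f(\bar x,x^k)$. For $\|p\|\le\delta$, the inequality $D_f(u^k+p,x^k)\ge0$ reads
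$$\langle f'(x^k),p\rangle\le D_f(u^k,x^k)+f(u^k+p)-f(u^k).$$
By H3(c), $f'$ and hence $f$ are bounded on bounded convex subsets of $C$ at positive distance from $\partial C$. Thus $\{f'(x^k)\}$ is bounded.

For a fixed $y\in\operatorname{int}(C)$, the numbers $D_f(y,x^k)\le\langle f'(x^k)-f'(y),x^k-y\rangle$ are then bounded. By H6, $d(x^k,\partial C)\ge\delta'$ for some $\delta'>0$. Now H3(c) gives $v^k=\lambda_k[f'(x^k)-f'(x^{k+1})]\to0$. By M3, $T$ has a zero in the closed convex set $\{x\in C:d(x,\partial C)\ge\delta'\}$. This contradicts $S\subset\partial C$. ∎

**Corollary 4.8.** *Let $B$ be uniformly convex and uniformly smooth, $C=B[0,1]$, and $f(x)=1-\sqrt{1-\|x\|^2}$ on $C$. If $\emptyset\neq S\subset\partial C$ and $\{\lambda_k\}$ is bounded, then $\{x^k\}$ converges strongly to a solution.*

*Proof.* The function $f$ satisfies H1, H2, H3(c), H4 and H6 by [8, Proposition 4.7]. The midpoint property follows from uniform convexity. ∎

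This is [8, Corollary 4.11] without pseudomonotonicity, paramonotonicity, or the requirement $\lambda_k\le1-\|x^k\|$.

## 5 Concluding remarks

**Features:**

- Penalization is available for every closed convex set with nonempty interior in every reflexive space.
- With at most one additional variable, the method converges strongly for every solvable problem whose maximal monotone operator is defined at some interior point. The limit does not depend on the starting point or on the errors.
- In that result the parameters need only satisfy $\sum1/\lambda_k=\infty$, and this condition is sharp.

**Open issues:**

- Example 4.6 gives no bound on $\{\lambda_k\}$. For bounded parameters, and without the additional variable, we do not know whether one function makes the whole sequence converge for all $T$ with $\emptyset\ne S\subset\partial C$.
- We have proved no rate of convergence. Evaluating $\zeta$ requires solving an auxiliary problem, and the cost of the subproblems (6) remains to be studied.
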